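# Pulsed Inputs Identify All Stable ReLU State Equations in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which input identifies the state equation $h_{t+1}=\phi(Ah_t+Bu_t)$ fastest when $\phi$ is the ReLU. The input is chosen in advance. It must work for every $A\in\mathbb R^{n\times n}$ with $\|A\|\le r<1$ and every well-conditioned $B\in\mathbb R^{n\times p}$, where $n\le p=O(n)$. White Gaussian input needs exponentially many steps. We prove that, under a mild limit on the range of input amplitudes, the optimal trajectory length is
$$(1+o(1))\,(n+p)\,\frac{\log n}{\log(1/r)}.$$
A train of pulses attains it, and with a constant factor more data SGD converges linearly to the true weights. No stationary Gaussian input comes close: even if its spectrum is drawn at random, the best length is $n^{\Theta(\log n)}$. With process noise and inputs of unit power, the minimax squared error after $N\ge \mathrm{poly}(n)$ steps is of order $n^2\log n/N$. It is attained by a white input with heavy-tailed amplitudes.

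## 1 Introduction

A recurrent network updates its state by the equation
$$h_{t+1}=\phi(Ah_t+Bu_t).\tag{1.1}$$
Oymak [1] showed that SGD recovers $A$ and $B$ from one trajectory driven by white Gaussian input. His theorem assumes $\|A\|<1$, $p\ge n$, and an activation whose slope is bounded away from zero. For well-conditioned problems it uses $O(L(n+p))$ samples, where $L\approx\log n/\log(1/\|A\|)$ is the time needed to forget the past. He left the ReLU case open.

The factor $L$ enters that proof through a mixing argument. For an invertible activation it is not needed for identification, since $2(n+p)$ steps already give a linear system of full rank. The ReLU is different. A neuron supplies an equation only when it fires, and the rest of the network can keep it silent. However, (1.1) has an input, which the experimenter may choose. This suggests the question studied here: *what is the shortest input that identifies every stable ReLU state equation?* The answer is $L(n+p)$, with leading constant one.

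**Contributions:** We determine the worst-case trajectory length for several classes of inputs.

| Input | Necessary and sufficient length |
|---|---|
| Best input of moderate dynamic range | $(1+o(1))L(n+p)$ |
| Best stationary Gaussian input with a random spectrum | $n^{\Theta(L)}$ |

Every fixed stationary Gaussian input needs at least $e^{cn}$ steps. On a pulsed input, the SGD algorithm of [1] learns the ReLU equation from $O(L(n+p))$ samples, starting from a simple initial point. Its rate is within a factor $L$ of the rate in [1, Theorem 3.3]. Finally, we find the minimax error under process noise up to constants.

### 1.1 Related Work

**Nonlinear state equations:** Bahmani and Romberg [2] learn (1.1) by convex programming, again with slopes bounded away from zero. Sattar and Oymak [3] allow process noise. For the ReLU system driven by noise alone, Foster, Rakhlin and Sarkar [4] give a recovery bound that is exponential in the dimension. Jain, Kowshik, Nagaraj and Netrapalli [5] prove that this is unavoidable. Our hard instances build on their example of a neuron inhibited by all the others. We add a memory to the inhibition, so that it resists every input chosen in advance. We know of no earlier polynomial guarantee for recovering all stable ReLU equations of the form (1.1).

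**Input design:** Classical design for linear systems optimizes the input spectrum [6], so Gaussian inputs lose nothing. Wagenmaker and Jamieson [7] give finite-sample results in that setting. Varying the amplitude is a standard practical recommendation for nonlinear systems [8]. For models that are linear in known features, Mania, Jordan and Recht [9] explore with feedback, and Musavi et al. [10] show that i.i.d. inputs suffice when the features are analytic. Lekang and Lamperski [11] give excitation conditions for known ReLU features. In (1.1) the unknown weights lie inside the ReLU, so these results do not apply.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $a_i,b_i$ for the rows of $A,B$. Fix $0<r<1$ and $K>1$. Throughout, $n$ is large and $n\le p\le Kn$. The positive constants $c,C,c_0,c_1,\dots$ depend only on $r$, $K$ and other quantities declared fixed.

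**Setup:** Let $\phi(x)=\max(x,0)$ and $h_0=0$. The unknown weights belong to
$$\mathcal S=\{(A,B):\ \|A\|\le r,\ \ K^{-2}I_n\preceq BB^T\preceq K^2I_n\}.$$
Define
$$L=\frac{\log n}{\log(1/r)},\qquad z_t=Ah_t+Bu_t,\qquad x_t=(h_t,u_t)\in\mathbb R^{n+p}.$$
Neuron $i$ *fires* at time $t$ if $z_{t,i}>0$. In that case we observe the linear equation $(a_i,b_i)\cdot x_t=h_{t+1,i}$.

**Approach:** Our input is a sequence of *cycles*. A cycle with parameters $(k,\alpha)$ consists of

1. a *rest* of $k$ zero inputs;
2. a *primer* $\alpha\xi$;
3. a *kick* $\xi'$.

Here $\xi,\xi'$ are fresh independent $\mathcal N(0,I_p)$ vectors. The rest lets the state decay, and the primer writes a small random state. The kick then makes each neuron fire with probability about one half, whatever $A$ is.

## 3 Main Results

### 3.1 Preliminaries

**Definition 3.1.** A *design* of length $N$ is a probability law for $(u_0,\dots,u_{N-1})$ that depends neither on $(A,B)$ nor on the states. It has *range at most $R$* if, almost surely, $\|u_s\|\le R\|u_t\|$ for all $s,t$ with $u_t\neq0$. It *identifies* $\mathcal S$ if, for every $(A,B)\in\mathcal S$, with probability at least $2/3$ no other member of $\mathcal S$ produces the same states from the same inputs.

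Let $N^\star(R)$ be the least length of a design of range at most $R$ that identifies $\mathcal S$.

### 3.2 Learning from Pulses

**Theorem 3.2 (Main result).**

(a) If $R\ge4\sqrt n\log n$ and $\log R=o(n\log n)$, then
$$N^\star(R)=(1+o(1))\,L\,(n+p).$$
In the upper bound, the weights are found by solving linear equations, with probability $1-o(1)$.

(b) For every $R\ge1$, we have $N^\star(R)\ge c\exp(cn/R^2)$.

**Sample complexity:** By (b), amplitudes must vary by a factor $n^{1/2-o(1)}$ before any polynomial length is possible. By (a), the optimal length then stays the same until the range is astronomically large. The upper restriction on $R$ is needed: at range $e^{O(n\log n)}$, length $O(n+p)$ is possible (Appendix C).

For SGD we use the parametrization of [1]. Put $\tilde x_t=(\mu h_t,u_t)$ and $\Theta^\star=[\mu^{-1}A\ \ B]$. Each iteration picks $t$ uniformly and takes a gradient step of size $\eta$ on $\frac12\|h_{t+1}-\phi(\Theta\tilde x_t)\|^2$. Any convention $\phi'(0)\in[0,1]$ is allowed.

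**Theorem 3.3 (SGD).** Apply $m\ge C(n+p)$ cycles with $k=\lceil2L\rceil$ and $\alpha=c_0/\sqrt p$, so that $N=m(k+2)$. Take $\mu=4K$ and $\eta=c_1/(n+p)$. Start from
$$\Theta_0=\Big[\,0\ \ \ \frac2m\sum_{\text{kick times }t}h_{t+1}u_t^T\Big].$$
For every $(A,B)\in\mathcal S$, with probability at least $1-Ne^{-cn}$, for all $\tau\ge0$,
$$\mathbb E\|\Theta_\tau-\Theta^\star\|_F^2\le\Big(1-\frac{c}{L\,n(n+p)}\Big)^{\tau}\|\Theta_0-\Theta^\star\|_F^2 .$$
The expectation is over the indices drawn by SGD.

**Computational complexity:** Relative accuracy $\varepsilon$ takes $O(Ln(n+p)\log(1/\varepsilon))$ iterations. By Theorem 3.2, the sample size is optimal up to a constant.

### 3.3 Learning from Gaussian Inputs

One might hope to replace pulses by suitably colored noise. The next theorem rules this out, for arbitrary correlations across time and coordinates.

**Theorem 3.4 (Gaussian inputs).**

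(a) A centered stationary Gaussian sequence needs length at least $e^{cn}$ to identify $\mathcal S$.

(b) Consider designs that first draw a centered stationary Gaussian law at random and then sample from it. The least length at which such a design identifies $\mathcal S$ lies between $n^{(1/8-o(1))L}$ and $n^{CL}$.

## 4 Main Ideas and Proof Strategy

The SGD bound rests on a local version of [1, Theorem 4.1]. As in the randomized Kaczmarz method [12], no step increases the error. It is therefore enough that the kicks supply curvature.

**Lemma 4.1 (Deterministic convergence).** Let $\tilde x_0,\dots,\tilde x_{N-1}$ satisfy $\eta\|\tilde x_t\|^2\le1$ and have labels $\phi(\theta^\star\cdot\tilde x_t)$. Suppose that, for all $\theta$ in a ball centered at $\theta^\star$,
$$\frac1N\sum_t\mathbf 1\{\theta\cdot\tilde x_t>0,\ \theta^\star\cdot\tilde x_t>0\}\,\tilde x_t\tilde x_t^T\succeq\sigma I.$$
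Then SGD started in this ball satisfies $\mathbb E\|\theta_\tau-\theta^\star\|^2\le(1-\eta\sigma)^\tau\|\theta_0-\theta^\star\|^2$.

For the lower bounds, fix $0<\lambda<r$ and track the fading size of past inputs:
$$E_0=0,\qquad E_{t+1}=\lambda E_t+\|u_t\|.$$
Call $t$ an *$M$-burst* if $u_t\ne0$ and $\|u_t\|\ge ME_t$. A stable network can bound $E_t$ from its own state and use it to silence a neuron.

**Lemma 4.2 (A neuron that needs bursts).** There are a constant $\epsilon>0$ and a matrix $A$ with $\|A\|<r-\epsilon$ for which the following holds. Let $B$ be uniform among matrices with orthonormal rows. Fix any inputs and any $M\ge1$. With probability at least $1-5Ne^{-cn/M^2}$, we have $z_{t,1}<0$ at all times with $x_t\neq0$, except possibly at $M$-bursts with $b_1\cdot u_t\ge0$. The constant $c$ does not depend on $M$ or the inputs.

This explains the constant in Theorem 3.2. Neuron 1 must fire $n+p$ times, which takes $2(n+p)$ bursts with $M\approx\sqrt n$. Each burst multiplies $E_t$ by about $\sqrt n$, and undoing that takes $L/2$ steps.

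For Theorem 3.4 we show that bursts of a stationary Gaussian sequence are rare. The bound depends on neither the dimension nor the spectrum.

**Lemma 4.3 (Gaussian bursts).** Let $(u_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian sequence, and let $Q=\sum_{k=1}^m\lambda^{2k}\|u_{-k}\|^2$. For all $s,M>0$,
$$\mathbb P\big(Q\le s^2,\ \|u_0\|\ge Ms\big)\le3\sup_{\Lambda>0}\ e^{-M^2/(4\Lambda)}\prod_{k=1}^m(1+\lambda^{2k}\Lambda)^{-1/2}.$$

Informally, a burst requires the input to keep a large variance $\Lambda$ after a quiet past. By stationarity, each step of that past also had a large variance. So the quiet past was itself unlikely.

## 5 Learning Noisy Systems

Now consider
$$h_{t+1}=\phi(Ah_t+Bu_t)+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_n),\tag{5.1}$$
with noise independent of the inputs. Resting no longer clears the state, so the scarce resource is input power. We allow any design with $\mathbb E\sum_{t<N}\|u_t\|^2\le Np$, which is the power of the input in [1]. Define
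$$\mathcal R(N)=\inf_{\text{design, estimator}}\ \sup_{(A,B)\in\mathcal S}\ \mathbb E\big\|[\hat A\ \hat B]-[A\ B]\big\|_F^2 .$$

**Theorem 5.1 (Noisy systems).** For $N\ge n^C$,
$$c\,\frac{n^2\log n}{N}\le\mathcal R(N)\le C\,\frac{n^2\log n}{N}.$$
The upper bound is attained in polynomial time, using i.i.d. inputs with mean zero and covariance $I_p$. With i.i.d. $\mathcal N(0,I_p)$ inputs, every estimator has worst-case risk at least $c\min(1,e^{cn}/N)$.

Thus two white inputs with the same covariance differ exponentially in sample complexity. Stability allows only about $n/M^2$ neurons to be inhibited at level $M$. The input cannot know which $M$ matters, so it divides its power among $\log n$ amplitude scales. Both bounds follow this reasoning.

## 6 Conclusions

The exponential cost of learning stable ReLU equations disappears when the input is chosen well. What remains is one logarithmic factor, which is necessary both with and without noise. Three questions are not settled here.

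- **Feedback:** The lower bounds use inputs independent of $B$. Does feedback remove the logarithm?
- **Few inputs:** As in [1], we assume $p\ge n$. What is the optimal design for $p<n$?
- **Gaussian exponent:** The two constants in Theorem 3.4(b) do not match.

## References

[1] S. Oymak. Stochastic gradient descent learns state equations with nonlinear activations. arXiv:1809.03019.

[2] S. Bahmani, J. Romberg. Convex programming for estimation in nonlinear recurrent models. arXiv:1908.09915.

[3] Y. Sattar, S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. arXiv:2002.08538.

[4] D. Foster, A. Rakhlin, T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. arXiv:2004.14681.

[5] P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. arXiv:2105.11558.

[6] L. Ljung. *System Identification: Theory for the User*. 2nd ed., 1999.

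[7] A. Wagenmaker, K. Jamieson. Active learning for identification of linear dynamical systems. COLT, 2020.

[8] O. Nelles. *Nonlinear System Identification*. Springer, 2001.

[9] H. Mania, M. Jordan, B. Recht. Active learning for nonlinear system identification with guarantees. arXiv:2006.10277.

[10] N. Musavi, Z. Guo, G. Dullerud, Y. Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908.

[11] T. Lekang, A. Lamperski. Sufficient conditions for persistency of excitation with step and ReLU activation functions. arXiv:2209.06286.

[12] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[14] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[15] M. Soltanolkotabi. Learning ReLUs via gradient descent. NeurIPS, 2017.

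[16] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

## A Basic Facts

We freely use concentration of Lipschitz functions on the sphere and in Gaussian space [13]. Call a standard Gaussian vector in $\mathbb R^p$ *typical* if its norm lies in $[\sqrt p/2,2\sqrt p]$. This fails with probability at most $e^{-cn}$.

Since $\|h_{t+1}\|\le r\|h_t\|+K\|u_t\|$, inputs of norm at most $2\sqrt p$ keep $\|h_t\|\le C\sqrt n$. We split vectors of $\mathbb R^{n+p}$ as $v=(v',v'')$, with $v'\in\mathbb R^n$.

**Lemma A.1 (A new equation).** Fix $h_{t-1}$ and $v\neq0$, and suppose $(u_{t-1},u_t)$ has a density. If $v''\ne0$, then $v\cdot x_t\neq0$ almost surely. If $v''=0$, the same holds almost surely on the event that some neuron in the support of $v'$ fires at time $t-1$.

*Proof.* Since $B$ is onto, $(z_{t-1},u_t)$ has a density. On each orthant of $z_{t-1}$, the quantity $v\cdot x_t$ is a linear form in $(z_{t-1},u_t)$. This form is nonzero in the stated cases. ∎

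## B Lower Bounds in Theorem 3.2

**Proof of Lemma 4.2.** Choose $\epsilon>0$ with $\sqrt{(1+\epsilon^2)(\lambda^2+\epsilon^2)}<r-\epsilon$. Set
$$\psi=\lambda e_2+\frac{\epsilon}{\sqrt n}\sum_{j\ge3}e_j,\qquad A=(e_2-\epsilon e_1)\psi^T,\qquad V_t=\psi\cdot h_t.$$
Then $\|A\|<r-\epsilon$, and
$$z_{t,1}=b_1\cdot u_t-\epsilon V_t,\qquad z_{t,2}=b_2\cdot u_t+V_t,\qquad z_{t,j}=b_j\cdot u_t\quad(j\ge3).$$

For a fixed unit vector $u$, the vector $Bu$ is distributed as $n$ coordinates of a uniform point on the sphere in $\mathbb R^p$. Hence $n^{-1/2}\sum_{j\ge3}\phi(b_j\cdot u)\ge c_2$, except with probability $e^{-cn}$.

Put $\delta_0=\epsilon c_2/2$ and $\delta=\epsilon\delta_0/M\le\delta_0$. Then $|b_1\cdot u|,|b_2\cdot u|\le\delta$, except with probability $4e^{-p\delta^2/2}$. Take a union bound over the directions of the nonzero inputs.

On the resulting event, the inequality $\phi(x)\ge x$ gives
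$$V_{t+1}\ge\lambda(V_t-\delta\|u_t\|)+\epsilon c_2\|u_t\|\ge\lambda V_t+\delta_0\|u_t\|.$$
So $V_t\ge\delta_0E_t$, and
$$z_{t,1}\le b_1\cdot u_t-\delta ME_t.$$
The right side is negative if $b_1\cdot u_t<0$, or if $\|u_t\|<ME_t$. The second case includes $u_t=0$ with $x_t\ne0$, because then $E_t>0$. ∎

**Part (a).** Fix $\gamma\in(0,1)$ and suppose $N\le(1-\gamma)L(n+p)$. Fix $\lambda<r$ with
$$(1-\gamma)\log(1/\lambda)\le(1-\gamma/2)\log(1/r).$$
Take $M=\sqrt n/\log^2n$, so that the event of Lemma 4.2 has probability $1-o(1)$.

Let $F$ be the number of bursts. If $F>0$, let $u_s$ be the first nonzero input. Then $E_{s+1}=\|u_s\|$ and $E_N\le R\|u_s\|/(1-\lambda)$. Every later step multiplies $E_t$ by at least $\lambda$, and every later burst multiplies it by at least $M$. Therefore
$$(F-1)\log M\le N\log(1/\lambda)+\log R+C.$$
Since $\log M=(\frac12-o(1))\log n$, we get $F<2(n+p)$.

The bursts depend only on the inputs. The vector $b_1$ is symmetric, and almost surely $b_1\cdot u_t\ne0$ at every burst. So with probability at least $1/2$, fewer than $n+p$ bursts have $b_1\cdot u_t\ge0$.

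Choose $v\neq0$ orthogonal to $x_t$ at those bursts, and add a small multiple of $v$ to the first row of $[A\ B]$. At all other times, $x_t=0$ or $z_{t,1}<0$. So the trajectory does not change. The new pair lies in $\mathcal S$, because $(A,B)$ is an interior point.

Identification thus fails with probability at least $1/2-o(1)$ on average over $B$, and hence for some $B$. ∎

**Part (b).** Take $\lambda=r/2$ and $M=2R$. Bursts at both $t-1$ and $t$ would give $\|u_t\|\ge2R\|u_{t-1}\|>0$, which the range forbids. On the event of Lemma 4.2, neuron 1 therefore never fires twice in a row.

Then $A-\epsilon e_1e_1^T$ produces the same trajectory. Indeed, the change matters only when $h_{t,1}>0$, and at such times it lowers a value $z_{t,1}$ that is already nonpositive. Identification therefore requires $5Ne^{-cn/R^2}\ge2/3$. ∎

## C Upper Bound in Theorem 3.2

Fix $\gamma>0$. Put $\alpha=1/(\sqrt n\log n)$ and $d=\lceil n/\log n\rceil$. Apply

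- $\lceil(2+\gamma)(n+p)\rceil$ *short* cycles, with the least $k$ such that $r^k\le n^{-1/2}\log^{-2}n$; then
- $5d$ *long* cycles, with the least $k$ such that $r^k\le n^{-1}\log^{-2}n$.

A short cycle has length $(1/2+o(1))L$, and a long one has length $(1+o(1))L$. The total is $(1+\gamma/2+o(1))L(n+p)$.

With probability $1-o(1)$ all the Gaussian vectors are typical, and the range is at most $4/\alpha$. To meet Definition 3.1, replace the whole input by zero otherwise. It suffices to analyze the unmodified input.

Fix a neuron $i$ and a cycle. Condition on the earlier cycles, and assume their Gaussian vectors are typical. Let $W$ be the span of $x_t$ over the earlier kicks at which $i$ fired. Let $h$ be the state just before the primer. Then
$$\|h\|\le C/\log^2n\ \ \text{(short cycle)},\qquad\|h\|=o(\alpha)\ \ \text{(long cycle)}.$$

The state at the kick is $h'=\phi(Ah+\alpha B\xi)$. For typical $\xi$ it has norm $O(1/\log n)$. Since $\|b_i\|\ge1/K$, given any typical $\xi$, neuron $i$ fires at the kick with probability $1/2-o(1)$.

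*Short cycles.* Suppose $\dim W^\perp\ge d$. Then $W^\perp$ contains a vector $v$ with at least $d$ nonzero entries. We claim that $v\cdot x_t\neq0$ at the kick with probability $1-o(1)$.

By Lemma A.1 we may assume $v''=0$. Let $S$ be the support of $v'$. If $h'$ vanishes on $S$, then $\alpha\|\phi(B\xi)_S\|\le\|Ah\|$. This implies
$$|S|^{-1/2}\sum_{j\in S}\phi(b_j\cdot\xi)\le C\sqrt n/\log n=o(\sqrt d).$$
The left side is $K$-Lipschitz in $\xi$ and has mean at least $c\sqrt d$. So this event has probability $o(1)$, and Lemma A.1 gives the claim. Hence $\dim W$ increases with probability at least $1/2-o(1)$.

*Long cycles.* Suppose $W^\perp$ contains some $v\neq0$. Any given neuron fires at the primer with probability $1/2-o(1)$. By Lemma A.1, $\dim W$ increases with probability at least $1/4-o(1)$.

Call a cycle successful if any of the following holds:

- $\dim W$ increases;
- the goal of its phase has been reached, namely $\dim W^\perp<d$ for short cycles and $W^\perp=0$ for long cycles;
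- an earlier Gaussian vector was atypical.

In each phase the number of successes dominates a binomial variable. Except with probability $e^{-cd}$, there are at least $n+p$ short successes and $d$ long successes. If all the vectors are typical, this forces $W=\mathbb R^{n+p}$. The firing equations then determine row $i$. Take a union bound over $i$, and let $\gamma\to0$. ∎

*Remark.* By homogeneity, a long rest can be replaced by multiplying all later inputs by $n^2$. Using $5(n+p)$ such cycles gives length $O(n+p)$ and range $e^{O(n\log n)}$.

## D Convergence of SGD

**Proof of Lemma 4.1.** Let $\Delta=\theta-\theta^\star$. The gradient at a sample $x$ equals $s(\Delta\cdot x)x$ for some $s\in[0,1]$. Moreover, $s=1$ when $\theta\cdot x$ and $\theta^\star\cdot x$ are both positive. Now
$$\|\Delta-\eta s(\Delta\cdot x)x\|^2\le\|\Delta\|^2-\eta s(\Delta\cdot x)^2.$$
So the iterates stay in the ball. Average over the sample and iterate. ∎

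**Proof of Theorem 3.3.** Put $\gamma=1/(200K)$ and $\alpha=\gamma/(2\mu K\sqrt p)$. To each cycle attach the vector
$$\bar x=(\mu\alpha\,\phi(B\xi),\ \xi').$$
These vectors are i.i.d., and the first block has norm at most $\gamma$ when $\xi$ is typical. When all the Gaussian vectors are typical,
$$\|\tilde x_t\|^2\le C(n+p)\ \text{ for all }t,\qquad\|\tilde x_t-\bar x\|\le Cn^{-3/2}\ \text{ at kicks}.\tag{D.1}$$
SGD acts on each row separately. Let $\theta^\star=(a_i/\mu,b_i)$, and let $\mathcal B$ be the ball of radius $1/(2K)$ around it.

*Step 1: both neurons fire.* Let $\theta\in\mathcal B$. Then $\|\theta'\|\le1$ and $\|\theta''\|\ge1/(2K)$, and the angle between $\theta''$ and $b_i$ is at most $\pi/6$. So $\theta''\cdot\xi'$ and $b_i\cdot\xi'$ are both positive with probability at least $5/12$. Both exceed $2\gamma$ with probability at least $0.4$. For typical $\xi$ it follows that
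$$\mathbb P(\theta\cdot\bar x>\gamma,\ \theta^\star\cdot\bar x>\gamma\mid\xi)\ge0.4.\tag{D.2}$$

*Step 2: all directions are excited.* Let $1/2\le\|v'\|\le1$ and $Y=v'\cdot\phi(B\xi)$. As in [1], write $B\xi$ in law as a sum $g_1+g_2$ of independent centered Gaussians, with $g_1\sim\mathcal N(0,K^{-2}I)$.

Given $g_2$, the coordinates of $\phi(g_1+g_2)$ are independent. Those with $g_{2,j}\ge0$ have variance at least $c$. Hence $\operatorname{var}Y\ge c$. Since $Y$ is $K$-Lipschitz in $\xi$,
$$\|Y\|_{L^4}\le|\mathbb EY|+C\le C\|Y\|_{L^2}.$$
The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge c_3)\ge c_3$.

Set $\omega=\mu\alpha c_3/3$, which has order $n^{-1/2}$, and let $v$ be a unit vector. If $\|v''\|\ge\omega$, then for every $\xi$,
$$\mathbb P(|v\cdot\bar x|>\omega/10\mid\xi)\ge0.9.$$
If $\|v''\|<\omega$, the same bound holds whenever $|Y|\ge c_3$, because $|v''\cdot\xi'|\le2\omega$ with probability at least $0.95$. Together with (D.2), this shows that
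$$\{x:\ \theta\cdot x>\gamma,\ \ \theta^\star\cdot x>\gamma,\ \ |v\cdot x|>\omega/10\}$$
contains $\bar x$ with probability at least $c_3/4$.

*Step 3: uniformity.* We use the small-ball method [14]. The VC inequality [13] states that, for a class of VC dimension $D$ and $m\ge CD/\varepsilon^2$ i.i.d. samples, all empirical frequencies are within $\varepsilon$ of their means with probability $1-2e^{-c\varepsilon^2m}$.

The sets above, over all rows and all $\theta,v$, have VC dimension $O(n+p)$. So each of them contains at least $c_3m/8$ of the vectors $\bar x$. By (D.1), at the corresponding kicks both neurons fire and $|v\cdot\tilde x_t|\ge\omega/20$. Lemma 4.1 therefore applies on $\mathcal B$ with
$$\sigma=c\,\omega^2m/N\ge c/(Ln).$$

*Step 4: initialization.* Our starting point is the correlation estimate used for a single ReLU in [15]. Index the cycles by $l$. At the $l$th kick, $h_{t+1,i}=\phi(b_i\cdot\xi'_l)+\zeta_l$ with $|\zeta_l|\le\|h_t\|\le\gamma$.

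The matrix with rows $\xi'_l$ has norm at most $2\sqrt m$, except with probability $e^{-cn}$. So the terms $\zeta_l$ move row $i$ of $\Theta_0$ by at most $4\gamma$.

Now consider $\frac2m\sum_l\phi(b_i\cdot\xi'_l)\xi'_l$, and put $g_l=b_i\cdot\xi_l'/\|b_i\|$. Its component along $b_i$ is $\frac2m\sum_l\phi(g_l)^2\,b_i$, which concentrates at $b_i$. Given the $g_l$, its orthogonal component is a centered Gaussian with variance $4\|b_i\|^2m^{-2}\sum_l\phi(g_l)^2$ per coordinate. For $m\ge C(n+p)$ the sum is thus within $1/(8K)$ of $b_i$, except with probability $e^{-cn}$.

Since $\|a_i/\mu\|\le1/(4K)$, every row of $\Theta_0$ lies in its ball. Summing the conclusion of Lemma 4.1 over the rows finishes the proof. ∎

## E Stationary Gaussian Inputs

**Proof of Lemma 4.3.** By scaling, take $s=1$. For $0\le k\le m$, let $\mathbb P_k$ be the law obtained by reweighting the sequence with the density
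$$Z_k^{-1}\exp\Big(-\frac12\sum_{l=k+1}^m\lambda^{2l}\|u_{-l}\|^2\Big).$$
Thus $Z_m=1$ and $Z_0=\mathbb Ee^{-Q/2}$. Put $\Lambda=\mathbb E_0\|u_0\|^2$. We may assume $\Lambda>0$.

Reweighting a standard Gaussian vector by $e^{-g^TTg/2}$ gives a centered Gaussian with covariance $(I+T)^{-1}$. So each $\mathbb P_k$ is centered Gaussian, and smaller penalties give larger covariances.

Under $\mathbb P_k$, the input $j$ steps before $u_{-k}$ has penalty weight at most $\lambda^{2k+2j}$. This is at most the weight $\lambda^{2j}$ that $\mathbb P_0$ puts on the input $j$ steps before $u_0$, and no other inputs are penalized. Stationarity therefore gives $\mathbb E_k\|u_{-k}\|^2\ge\Lambda$. Consequently,
$$\frac{Z_{k-1}}{Z_k}=\det\big(I+\lambda^{2k}\operatorname{Cov}_k(u_{-k})\big)^{-1/2}\le(1+\lambda^{2k}\Lambda)^{-1/2}.$$

We also have
$$\mathbb E_0\,e^{\|u_0\|^2/(4\Lambda)}=\det\big(I-\operatorname{Cov}_0(u_0)/(2\Lambda)\big)^{-1/2}\le\sqrt2.$$
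Hence
$$\mathbb P(Q\le1,\ \|u_0\|\ge M)\le e^{1/2}Z_0\,\mathbb P_0(\|u_0\|\ge M)\le3Z_0\,e^{-M^2/(4\Lambda)}.$$
Multiplying the bounds on $Z_{k-1}/Z_k$ completes the proof. ∎

**Proof of Theorem 3.4(a).** Let the rows of $B$ be orthonormal eigenvectors of $\operatorname{Cov}(u_0)$, with $b_1$ belonging to the least eigenvalue $\sigma^2$. Take
$$A=-\frac r{2\sqrt n}\,e_1\sum_{j\ge2}e_j^T.$$
The variables $b_j\cdot u_{t-1}$ are independent, with variances at least $\sigma^2$. So for each $t\ge1$, except with probability $e^{-cn}$,
$$z_{t,1}\le b_1\cdot u_t-c\,\sigma\sqrt n\le0.$$
If this holds for all $1\le t<N$, then $A-\frac r2e_1e_1^T$ gives the same trajectory. ∎

**Proof of Theorem 3.4(b), lower bound.** Condition on the Gaussian law. A zero input identifies nothing, so we may normalize $\mathbb E\|u_t\|^2=1$. Fix $\lambda<r$, and take $M=\sqrt n/\log^2n$ and $m=\lceil\log^2n\rceil$.

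For $s>0$,
$$\mathbb P(\|u_t\|\le s)\le e^{1/2}\,\mathbb Ee^{-\|u_t\|^2/(2s^2)}\le2s,\qquad\mathbb P(\|u_t\|\ge1/s)\le s^2.$$
So, except with probability $3e^{-\log^3n}$, the norm $\|u_t\|$ lies in one of $O(\log^3n)$ fixed intervals $[2^j,2^{j+1})$. On the $j$th interval, a burst at a time $t\ge m$ implies the event of Lemma 4.3, shifted to time $t$, with parameters $s=2^{j+1}/M$ and $M/2$.

Put $\Lambda_0=M^2/\log^3n=n^{1-o(1)}$. For $\Lambda\le\Lambda_0$, the exponential factor in the lemma is at most $e^{-\log^3n/16}$. For $\Lambda>\Lambda_0$, the product is at most
$$\exp\Big(-\frac12\sum_{k=1}^m\big(\log\Lambda_0-2k\log(1/\lambda)\big)_+\Big)=\exp\Big(-\frac{(1-o(1))\log^2n}{8\log(1/\lambda)}\Big).$$

Let $N\le n^{(1/8-\gamma)L}$ for a fixed $\gamma>0$, and take $\lambda$ close enough to $r$. With probability $1-o(1)$, no burst occurs at a time $t\ge m$ and the event of Lemma 4.2 holds. There are then at most $m<n+p$ bursts. As in Appendix B, the first row is not determined. ∎

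**Proof of Theorem 3.4(b), upper bound.** Draw $y\sim\mathcal N(0,I_p)$ once. Use the input
$$u_t=g_ty+n^{-9}\xi_t,$$
where $g_t\in\mathbb R$ and $\xi_t\in\mathbb R^p$ are independent standard Gaussians. With probability $1-o(1)$, we have $\|y\|\le n$ and $|b_j\cdot y|\ge n^{-2}$ for all $j$. Also, with probability $1-o(1)$, $\|h_t\|\le n^2$ for all $t\le n^{102L}$.

Split time into blocks of $\lceil10L\rceil+2$ steps. Consider a block that starts with $\|h_t\|\le n^2$, and prescribe two neurons $i,j$. With probability at least $n^{-100L}$, all $\|\xi_t\|\le n$ in the block and the following hold.

- In the first $\lceil10L\rceil$ steps, $|g_t|\le n^{-9}$. The state then has norm at most $Cn^{-8}$.
- Next, $|g_t|\in[n^{-4},2n^{-4}]$, with the sign of $b_j\cdot y$. Then $j$ fires, and the state has norm at most $Cn^{-3}$.
- Finally, $|g_t|\in[1,2]$, with the sign of $b_i\cdot y$. Then $i$ fires.

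Given $v\ne0$ orthogonal to the regressors at the earlier firings of $i$, choose $j$ in the support of $v'$ if $v''=0$, and arbitrarily otherwise. By Lemma A.1, the block raises the rank with conditional probability at least $n^{-100L}$. As in Appendix C, $\lceil n^{101L}\rceil$ blocks determine every row with probability $1-o(1)$. ∎

## F Proof of Theorem 5.1

For $t\ge1$ write $f_t=\phi(z_{t-1})$, so that $h_t=f_t+w_{t-1}$.

### F.1 Upper bound

**Input.** Let $\mathcal M$ be the set of powers of two in $[1,n]$, and put $q_M=1/(|\mathcal M|M^2)$. Take $u_t=s_t\xi_t$ with $\xi_t\sim\mathcal N(0,I_p)$. The amplitude $s_t$ equals $M\in\mathcal M$ with probability $q_M$, and is zero otherwise. All these variables are independent, and $\mathbb Eu_tu_t^T=I_p$.

Put $\bar x_t=(h_t,\xi_t)$. By contraction, $\mathbb E\|\bar x_t\|^2$ and $\mathbb E\|f_t\|^2$ are at most $Cn$. All fixed moments of $\|x_t\|$ and $\|\bar x_t\|$ are polynomial in $n$.

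**Estimator.** Let $I_1,I_2$ be consecutive blocks of $N'=\lfloor(N-1)/2\rfloor$ times, starting at time $1$. For each row $i$, proceed as follows.

1. Let $\tilde\theta$ minimize, over $\|\theta\|\le1+K$, the convex loss of [2]:
$$\sum_{t\in I_1}\Big(\tfrac12\phi(\theta\cdot x_t)^2-h_{t+1,i}\,\theta\cdot x_t\Big).$$
2. Let $T_M=\{t\in I_2:\ s_t=M,\ \tilde\theta\cdot x_t>1/2\}$. Choose the least $M$ with $\sum_{t\in T_M}\bar x_t\bar x_t^T\succeq c_4q_MN\,I$, where $c_4$ is fixed in (F.1). Output zero if there is none.
3. Regress $h_{t+1,i}$ on $x_t$ over $T_M$ by least squares. Project the result onto $\|\theta\|\le1+K$.

**A scale for each row.** Put
$$\nu_i=\frac1{N'}\sum_{t\in I_1\cup I_2}\mathbb E|a_i\cdot f_t|.$$
Let $M_i$ be the least power of two that is at least $2(\nu_i+1)$. Since $\sum_i(a_i\cdot f_t)^2\le\|f_t\|^2$, we have
$$\sum_iM_i^2\le Cn.$$
In particular, $M_i\in\mathcal M$.

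Let $\mathcal F_t$ be generated by $(s_l,\xi_l)_{l\le t}$ and $(w_l)_{l<t}$. Define
$$Y_t=\mathbf 1\{s_t=M_i,\ z_{t,i}>1\}\,\bar x_t\bar x_t^T.$$
Given $\mathcal F_{t-1}$ and $s_t=M_i$, the vector $\bar x_t$ is Gaussian with identity covariance. Also, $z_{t,i}$ is Gaussian with mean $a_i\cdot f_t$ and standard deviation at least $M_i/K$.

Suppose $|a_i\cdot f_t|\le M_i$. Then $z_{t,i}>1$ has conditional probability at least $c$. Every unit projection of $\bar x_t$ has density at most one, so
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\succeq c\,q_{M_i}I.$$

**A good event.** For each $i$, and for $I=I_1,I_2$, consider
$$\sum_{t\in I_1\cup I_2}|a_i\cdot f_t|-N'\nu_i,\qquad\sum_{t\in I}\big(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]\big),\qquad\sum_{t\in I_1}w_{t,i}x_t.$$
Each is a sum of at most $N$ martingale differences with eighth moments polynomial in $n$. For the first, use the Doob martingale: by contraction, changing one pair $(u_l,w_l)$ changes the sum by at most $C$ times the norm of that change.

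Burkholder's inequality in Euclidean space states that $\|\sum d_t\|_{L^8}^2\le C\sum\|d_t\|_{L^8}^2$ for martingale differences $d_t$. Markov's inequality then shows that, except with probability $n^{O(1)}N^{-4/3}$, all these sums have norm at most $N^{2/3}$. Using thirtieth moments, we may also assume $\max_t\|x_t\|\le N^{1/10}$.

On this event, at most $N'/2$ times have $|a_i\cdot f_t|>M_i$. For $N\ge n^C$ we conclude that
$$\sum_{t\in I}Y_t\succeq c_4q_{M_i}N\,I\succeq N^{9/10}I\qquad(I=I_1,I_2).\tag{F.1}$$

**The error.** Work on the good event. Within distance $N^{-1/10}$ of $(a_i,b_i)$, the terms of the loss with $z_{t,i}>1$ are quadratic. When $s_t=M$, we have $x_t=D_M\bar x_t$, where $D_M=\operatorname{diag}(I_n,MI_p)\succeq I$. So by (F.1), the loss is $N^{9/10}$-strongly convex on that neighborhood.

Its gradient at $(a_i,b_i)$ has norm at most $N^{2/3}$. Convexity gives $\|\tilde\theta-(a_i,b_i)\|\le2N^{-7/30}$, and hence $|\tilde\theta\cdot x_t-z_{t,i}|<1/2$ for all $t$. Minimizing to inverse polynomial accuracy also suffices for this.

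Thus neuron $i$ fires at every selected time, and step 2 chooses some $M\le M_i$. The row error is at most $\|G_M\|/(c_4q_MN)$, where $G_M=\sum_{t\in T_M}w_{t,i}\bar x_t$.

The event $\{t\in T_M\}$ lies in $\mathcal F_t$, and $s_t$ is independent of $\bar x_t$. So, without any conditioning, $\mathbb E\|G_M\|^2\le Cq_MNn$. The total risk is at most
$$\sum_i\sum_{M\le M_i}\frac{Cn}{q_MN}+n^{O(1)}N^{-4/3}\le\frac{Cn\log n}N\sum_iM_i^2+\frac{n^2}N\le\frac{Cn^2\log n}N.\qquad∎$$

### F.2 Lower bound

Let $n_0=\lfloor n/3\rfloor$ and $\epsilon=r/3$. Choose disjoint sets $Z,S\subset\{n_0+1,\dots,n\}$ of size $n_0$. For a power of two $k\le n_0$, let the nonzero entries of $A$ be
$$A_{jj}=\epsilon\quad(j\in S),\qquad A_{ij}=-\frac{\epsilon\,\vartheta_{ij}}{\sqrt{kn}}\quad(i\le k,\ j\in Z\cup S).$$
Here $\vartheta_{ij}=1$ for $j\in S$. For $j\in Z$, the $\vartheta_{ij}$ are independent with density $2\sin^2(\pi x)$ on $[1,2]$. Then $\|A\|\le r$. Let $B$ be uniform with orthonormal rows, and reveal it to the estimator.

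**Inhibition.** Condition on the inputs and on $\vartheta$. Put $H_t=\|u_{t-1}\|+\sqrt n$. For $t\ge2$,
$$f_{t,Z}=\phi(B_Zu_{t-1}),\qquad f_{t,S}\ge\phi(\epsilon w_{t-2,S}+B_Su_{t-1})\quad\text{entrywise}.$$
Both arguments of $\phi$ are rotationally invariant. Except with probability $e^{-cn}$, their norms are at least $c\|u_{t-1}\|$ and $c\sqrt n$ respectively, and
$$\sum_{j\in Z\cup S}f_{t,j}\ge c\sqrt n\,H_t.$$
For $i\le k$, the term $a_i\cdot w_{t-1}$ is a centered Gaussian of variance at most $4\epsilon^2/k$. So, except with probability $e^{-cn}$,
$$a_i\cdot h_t\le-c_5H_t/\sqrt k,\qquad\|h_{t,Z}\|\le H_t.\tag{F.2}$$
If $\|u_0\|\ge\sqrt n$, the set $Z$ alone gives (F.2) at $t=1$. Otherwise $\mathbb E\|h_{1,Z}\|^2\le Cn$.

**Information.** The Fisher information for $A_{ij}$, averaged over the prior, is
$$J_{ij}=\sum_t\mathbb E\big[\mathbf 1\{z_{t,i}>0\}\,h_{t,j}^2\big].$$
Apply (F.2), and use Cauchy–Schwarz conditionally on the inputs on the exceptional events. This gives
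$$\sum_{j\in Z}J_{ij}\le\Gamma(k)+Cn+Ne^{-cn},\qquad\Gamma(k)=\sum_{t\ge1}\mathbb E\Big[H_t^2\,\mathbf 1\{b_1\cdot u_t\ge c_5H_t/\sqrt k\}\Big].$$
Summing a geometric series inside the expectation,
$$\sum_k\frac{\Gamma(k)}k\le C\sum_t\mathbb E(b_1\cdot u_t)^2=\frac Cp\sum_t\mathbb E\|u_t\|^2\le CN.$$
There are at least $c\log n$ values of $k$. So one of them has $\Gamma(k)\le CkN/\log n$.

**Conclusion.** We use the van Trees inequality [16]. For a likelihood that is absolutely continuous in a parameter, and a smooth prior that vanishes at the ends of its interval, the Bayes squared error is at least $1/(J+J_0)$. Here $J$ is the average Fisher information and $J_0$ is the information of the prior.

For each $A_{ij}$ with $i\le k$ and $j\in Z$, we have $J_0\le Ckn$. Summing over these $kn_0$ entries and using Cauchy–Schwarz, the risk is at least
$$\frac{(kn_0)^2}{k\big(\Gamma(k)+Cn+Ne^{-cn}\big)+Ck^2n^2}.\tag{F.3}$$
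For the chosen $k$ and $N\ge n^3$, this is at least $c\,n^2\log n/N$.

For i.i.d. $\mathcal N(0,I_p)$ inputs, take $k=1$. Since $H_t\ge\sqrt n$, we have $\Gamma(1)\le Ne^{-cn}$. Then (F.3) is at least $c\min(1,e^{cn}/N)$. ∎
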